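# The Error Bound for Higher-Order QR with Tournament Pivoting: A Counterexample, a Repair, and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We examine the error bound stated by Frenkiel, Grigori and Beaupère for tensor compression by higher-order QR with tournament pivoting (HO-QRTP). The bound is false as stated: already for 6×6×6 tensors on 8 processors, the ratio of the computed error to the optimal error is unbounded. We modify one stage of the tournament and give a short, self-contained proof of the bound for the modified algorithm, using strong rank-revealing QR on binary reduction trees. The original constant is recovered in every mode that has rank one or a processor grid with at least four rows. In the other modes our bound has an extra factor equal to the rank, and this factor cannot be omitted in general.

## 1 Introduction

A large tensor can be compressed by projecting each of its modes onto a subspace of small dimension. The higher-order SVD [4] obtains these subspaces from the singular vectors of the unfolding matrices. To save communication, the algorithm HO-QRTP of Frenkiel, Grigori and Beaupère [1] obtains them from QR with tournament pivoting (QRTP) [2], which selects columns of a matrix stored on a two-dimensional processor grid.

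Let $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ have unfoldings $A_i$, and let $\widetilde{\mathcal A}$ be its computed approximation of rank $(k_1,\dots,k_d)$. The main result of [1], Theorem 4.2, is the case $c_1=\dots=c_d=1$ of

$$\|\mathcal A-\widetilde{\mathcal A}\|_F^2\le\sum_{i=1}^d\big[1+c_i\widetilde f_i^{\,2}(n_i-k_i)\big]\sum_{j>k_i}\sigma_j^2(A_i),\qquad \widetilde f_i=\sqrt P\,P_r^{(i)}k_i^{\log_2P}f^{\log_2P+1}.\tag{1}$$

Here $f>1$ is the pivoting parameter, $P$ is the number of processors, and $P_r^{(i)}$ is the number of rows of the grid used in mode $i$. All references to [1], including the definition of QRTP, are to version 2 of that preprint.

**This theorem cannot be proved as stated, because it is false.** Its proof relies on a matrix inequality quoted from [2], which fails for matrices split into blocks of rows. We prove the following instead, under the conventions of Section 2.

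- For HO-QRTP, (1) fails for every choice of $c_i$ that is independent of the entries of $\mathcal A$. Counterexamples exist for every order $d\ge3$ and every common rank $k\ge2$ (Theorem 3.1).
- After a change to one stage of QRTP, (1) holds with $c_i=1$ if $P_r^{(i)}\ge4$ or $k_i=1$, and with $c_i=k_i$ otherwise (Theorem 4.5). No change is made in modes with $P_r^{(i)}=1$ or $k_i=1$.

In particular, the modified algorithm satisfies the bound of [1] verbatim in the principal setting of that paper: equidimensional tensors of order $d\ge3$ on equidimensional processor tensors with $P>1$.

The closest earlier analysis is that of Demmel, Grigori, Gu and Xiang [5], for tournaments on blocks of columns. They merge the factorizations of two children and propagate a bound involving $\sigma_{\min}(R_{11})$ up the tree. This controls individual singular values, which is more than (1) requires. Our proof does not merge factorizations in that way. It applies one estimate to each local selection separately and adds the errors by Pythagoras' theorem and the triangle inequality. It uses no result of [1], [2] or [5].

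Several ingredients are borrowed. The local estimate is the scaling argument of Gu and Eisenstat [7], applied to a subset of the columns. Passing truncated factors up a tree is the principle of the hierarchical methods in [8, 9, 10], and squared losses are added along the tree in [8]. Products of interpolation matrices appear in the error analysis of hierarchical matrices [3]. Columns are selected from a randomly row-compressed matrix in [6]. The passage from matrices to tensors is the usual one [4].

Section 2 fixes the definitions and Section 3 contains the counterexamples. Section 4 gives the modified algorithm, the proof of (1), and the cost of the modification.

## 2 Background

### 2.1 Low-Rank Matrix Approximation

We work in exact arithmetic. We write $B_J$ for the columns of $B$ indexed by $J$, and

$$\tau_k(B)=\min_{\operatorname{rank}Y\le k}\|B-Y\|_F=\Big(\sum_{j>k}\sigma_j^2(B)\Big)^{1/2}.$$

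Multiplying or restricting a best approximant shows that

$$\tau_k(YBW)\le\|Y\|_2\,\tau_k(B)\,\|W\|_2,\qquad\sum_v\tau_k(B_v)^2\le\tau_k(B)^2,\tag{2}$$

where the $B_v$ are submatrices of $B$ that do not overlap.

A *match* on $B$ is a strong rank-revealing QR factorization [7]. It selects a set $S$ of $k$ columns and moves them to the front,

$$B\Pi=\begin{bmatrix}Q_1&Q_2\end{bmatrix}\begin{bmatrix}R_{11}&R_{12}\\0&R_{22}\end{bmatrix},$$

so that $R_{11}$ is invertible and the stopping test of Gu and Eisenstat holds:

$$(R_{11}^{-1}R_{12})_{ij}^2+\|e_i^\intercal R_{11}^{-1}\|_2^2\,\|R_{22}e_j\|_2^2\le f^2\qquad\text{for all }i,j.\tag{3}$$

We record the outcome as

$$B=B_SX+E,\qquad X=\begin{bmatrix}I&R_{11}^{-1}R_{12}\end{bmatrix}\Pi^\intercal,\qquad E=(I-Q_1Q_1^\intercal)B.$$

If $\operatorname{rank}B<k$, the factorization stops at that rank and $S$ is completed arbitrarily. Then $E=0$, and we extend $X$ by $X_S=I$, with zeros in the remaining entries of the added rows.

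Now let $M\in\mathbb R^{m\times n}$ be distributed in equal blocks on a $P_r\times P_c$ grid. We take $P_r=2^\ell$ and $P_c=2^h$, so that the reduction trees are complete binary trees, and we assume that the block width $b=n/P_c$ is at least $k$. QRTP has two stages.

**Stage 1.** Every processor plays a match on its block. Within each block column, groups of processors then merge in pairs, in $\ell$ levels. Each merged group plays a match on its rows, restricted to the columns selected by its two halves.

**Stage 2.** The block columns merge in pairs, in $h$ levels. Each match is played on the $2k$ full columns selected by the two children.

The output is a set $S$ of $k$ columns and a matrix $Q_1$ with $k$ orthonormal columns whose range contains that of $M_S$.

### 2.2 Tucker Decomposition by HO-QRTP

The tensor is cut into equal sub-tensors on a $p_1\times\dots\times p_d$ processor tensor, where each $p_i$ is a power of two. Unfolding the processor tensor and every sub-tensor along mode $i$ gives the distributed matrix $A_{i^2}$.

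A mode-$i$ fiber is shared by the processors whose coordinates agree outside mode $i$. These processors form, in order, one column of the unfolded grid, and the fiber has the same local column index on each of them. Hence the columns of $A_{i^2}$ are the mode-$i$ fibers, that is, the columns of $A_i$ reordered.

HO-QRTP chooses a factor $U_i$ with $k_i$ orthonormal columns as follows.

- If $A_i$ is tall or square, it runs QRTP on $M=A_{i^2}$ and takes $U_i=Q_1$.
- If $A_i$ is wide, it runs QRTP on $M=A_{i^2}^\intercal$ and takes for $U_i$ the left factor of a thin SVD of $M^\intercal Q_1$.

In both cases $M$ has at most $n_i$ columns, and $P_r^{(i)}$ refers to the grid of $M$. The approximation is

$$\widetilde{\mathcal A}=\mathcal A\times_1U_1U_1^\intercal\times_2\cdots\times_dU_dU_d^\intercal.$$

We denote by $\mathcal A_{\rm best}$ a best approximation of multilinear rank at most $(k_1,\dots,k_d)$. Its unfoldings have rank at most $k_i$, so

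$$\tau_{k_i}(A_i)\le\|\mathcal A-\mathcal A_{\rm best}\|_F.\tag{4}$$

## 3 Tournament Pivoting on Blocks of Rows

A column can be redundant in every block of rows and still be needed in the whole matrix. Stage 1 discards such a column.

### 3.1 A Matrix Example

Let $k=2$ and $0<\varepsilon<\delta<1/f$, and distribute

$$M=\left[\begin{array}{ccc}1&0&\delta\\0&\varepsilon&0\\\hline1&0&-\delta\\0&\varepsilon&0\end{array}\right]$$

on a 2×1 grid. In either block, columns 1 and 3 are dependent. Selecting columns 2 and 3 produces an entry $\pm1/\delta$ in $R_{11}^{-1}R_{12}$, which violates (3). Both processors therefore select columns 1 and 2, and so does QRTP.

The three columns of $M$ are orthogonal, so the error is $\sqrt2\,\delta$, whereas $\sigma_3(M)=\sqrt2\,\varepsilon$. The ratio is unbounded as $\varepsilon\to0$. This contradicts inequality (5) of [1].

### 3.2 Tensor Counterexamples

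**Theorem 3.1.** *(Failure of the bound) Let $d\ge3$, $k\ge2$ and $f>1$, let $p\ge2$ be a power of two, and let $0<\varepsilon<\delta<1/(f\sqrt k)$. There is a tensor with all $d$ dimensions equal to $p(k+1)$ such that every execution of HO-QRTP with ranks $(k,\dots,k)$ on $P=p^d$ processors, arranged as $p\times\dots\times p$, gives*

$$\|\mathcal A-\widetilde{\mathcal A}\|_F\ge\delta\sqrt P,\qquad\text{while}\qquad\|\mathcal A-\mathcal A_{\rm best}\|_F\le\varepsilon\sqrt P.$$

*Proof.* Let $e_1,\dots,e_{k+1}$ be the standard basis of $\mathbb R^{k+1}$. Give processor $(q_1,\dots,q_d)$ the sub-tensor

$$e_1^{\otimes d}+\varepsilon\sum_{j=2}^ke_j^{\otimes d}+(-1)^{q_2}\delta\,e_{k+1}\otimes e_1^{\otimes(d-1)}.$$

Assembled over all processors, each of these $k+1$ terms is a single outer product. Deleting the term $\varepsilon e_k^{\otimes d}$ leaves $k$ outer products and changes $P$ entries by $\varepsilon$. This proves the second inequality.

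The first unfolding is wide, so QRTP runs on $M=A_{1^2}^\intercal$. Up to zero rows and the order of the rows, every block of $M$ is

$$\begin{bmatrix}e_1&\varepsilon e_2&\cdots&\varepsilon e_k&\pm\delta e_1\end{bmatrix}.$$

A set of $k$ independent columns must omit the first or the last column. Omitting the first violates (3), because $1/\delta>f$. Thus every processor discards its last column. Every later match has rank $k$, so the $k$ final columns are independent and span the range of $Q_1$.

In $M$, the last column of each block column is orthogonal to all columns that survive the first round, because the signs $(-1)^{q_2}$ sum to zero. The corresponding $p$ rows of $M^\intercal Q_1$ therefore vanish. Since $M^\intercal Q_1$ has rank $k$, the same rows of $U_1$ vanish. Hence $\widetilde{\mathcal A}$ is zero on the corresponding slices, where $\mathcal A$ has $P$ entries equal to $\pm\delta$. □

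By (4), letting $\varepsilon\to0$ contradicts Theorem 4.2 and Corollary 4.3 of [1]. For example, take $d=3$, $p=k=f=2$, $\delta=1/4$ and $\varepsilon=10^{-5}$. The squared error is at least $1/2$, while the claimed bound is at most $3(1+2^{23})\cdot8\varepsilon^2<0.021$.

The failure occurs in the first round, so reordering the tournament does not help. It also occurs if the matches use ordinary column pivoting, which selects the first column and then finds a zero residual in the last. Defining a match by the singular value inequalities (4) of [1] changes nothing either: omitting the first column gives $\sigma_1(B)/\sigma_1(R_{11})=\sqrt{1+\delta^{-2}}>\sqrt{1+kf^2}$.

There is a second, smaller defect. A factor $k_i$ appears in inequality (5) of [1] and in the proof of Corollary 4.3 there, but not in the stated bounds. It cannot be omitted in general. Take $d=2$, $P=1$, $k_1=k_2=n-1$ and

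$$A=I-(1-\varepsilon)\mathbf 1\mathbf 1^\intercal/n\in\mathbb R^{n\times n},\qquad0<\varepsilon<1.$$

The squared distance from any column to the span of the others is $1/(A^{-2})_{jj}=n\varepsilon^2/(1+(n-1)\varepsilon^2)$, and the squared error is at least this large. With $c_i=1$, the right side of (1) is $2(1+f^2)\varepsilon^2$, which is smaller when $n>2(1+f^2)$ and $\varepsilon$ is small.

## 4 Algorithm: HO-QRTP with Merged Factors

We repair Stage 1 by letting each match pass on the $k$ rows $Q_1^\intercal B=\begin{bmatrix}R_{11}&R_{12}\end{bmatrix}\Pi^\intercal$ that it has already computed, instead of $k$ column indices.

---

**Algorithm 1** QRTP with merged factors

**Input:** A distributed matrix $M$, a rank $k$ and a parameter $f>1$

**Output:** A set $S$ of $k$ columns and a matrix $Q_1$

1. **for** each block column, and each node $v$ of its tree, from the leaves up **do**
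2. &emsp; If $v$ is a leaf, let $B_v$ be its block. Otherwise, obtain $B_v$ by stacking the outputs of its two children.
3. &emsp; Play a match on $B_v$ and output $Q_{1,v}^\intercal B_v$, where $Q_{1,v}$ is the factor $Q_1$ of this match.
4. **end for**
5. In each block column, keep the $k$ columns of $M$ whose indices were selected at the root.
6. Run Stage 2 of QRTP on these columns.

---

For $P_r=1$ this is exactly QRTP. *Modified HO-QRTP* uses Algorithm 1 in the modes with $k_i\ge2$ and keeps QRTP in the modes with $k_i=1$.

### 4.1 Error Bounds

The only property of a match that the tournament analysis needs is the following.

**Lemma 4.1.** *Let $B=B_SX+E$ be the outcome of a match, and let $J$ be a set of columns of which at most $t$ lie outside $S$. Then*

$$\|X_J\|_2^2\le1+f^2kt,\qquad\|E_J\|_F^2\le(1+f^2kt)\,\tau_k(B)^2.$$

*Proof.* We may assume that $J\supseteq S$. Put $J'=J\setminus S$ and $N=X_{J'}$. The entries of $N$ are at most $f$ in modulus, which gives the first bound.

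For the second, assume that $E_J\ne0$ and put $\alpha=\|E_J\|_F\|R_{11}^{-1}\|_F$. Summing (3) over all $i$ and over the columns in $J'$ gives $\alpha^2+\|N\|_F^2\le f^2kt$. Therefore

$$W=\begin{bmatrix}\alpha I&-N\\0&I\end{bmatrix}\quad\text{satisfies}\quad\|W\|_2^2\le1+f^2kt,\qquad\begin{bmatrix}B_S&B_{J'}\end{bmatrix}W=\begin{bmatrix}\alpha B_S&E_{J'}\end{bmatrix}.$$

The last two blocks have orthogonal ranges, and all $k$ singular values of $\alpha B_S$ are at least $\alpha/\|R_{11}^{-1}\|_2\ge\|E_J\|_F$. Hence $\tau_k\big(\begin{bmatrix}\alpha B_S&E_{J'}\end{bmatrix}\big)=\|E_J\|_F$, and (2) concludes the proof. □

We use the lemma with $t=b-k$ and with $t=k$, so we set

$$\beta=\sqrt{1+f^2k(b-k)},\qquad\gamma=\sqrt{1+f^2k^2},\qquad\nu=\sqrt{1+\ell(1+\gamma)^2}.$$

**Lemma 4.2.** *Let $C$ be a block column of $M$, and let $S$ and $X$ come from the match at its root in Algorithm 1. Then $\|X\|_2\le\beta$ and $\|C-C_SX\|_F\le\beta\nu\,\tau_k(C)$.*

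*Proof.* Lemma 4.1 bounds $X$. Let $o$ be the root, let $E_v$ be the residual of the match at $v$, and let $Z$ be the $b\times b$ matrix such that $BZ=B-B_SX$ for every $B$ with $b$ columns. At each node,

$$\|B_vZ\|_F^2=\|Q_{1,v}^\intercal B_vZ\|_F^2+\|E_vZ\|_F^2.$$

Summing over the tree and using $B_oZ=E_o$, we get

$$\|CZ\|_F^2=\|E_o\|_F^2+\sum_{v\ne o}\|E_vZ\|_F^2.$$

Since $S$ has only $k$ elements, Lemma 4.1 gives $\|E_o\|_F\le\beta\,\tau_k(B_o)$ and

$$\|E_vZ\|_F\le\|E_v\|_F+\|(E_v)_S\|_F\|X\|_2\le\beta(1+\gamma)\,\tau_k(B_v).$$

Each $B_v$ is obtained from the rows of $C$ stored below $v$ by left multiplication with a matrix of norm at most one. By (2), the sum of $\tau_k(B_v)^2$ over any one level is therefore at most $\tau_k(C)^2$. There are $\ell$ levels below the root. □

**Proposition 4.3.** *Algorithm 1 satisfies*

$$\|(I-Q_1Q_1^\intercal)M\|_F\le\beta\,(\nu+\gamma+\gamma^2+\dots+\gamma^h)\,\tau_k(M),\tag{5}$$

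*where the sum of powers of $\gamma$ is empty if $h=0$.*

*Proof.* Let $T_0$ be the set of all columns, $T_1$ the set kept in step 5, and $T_{t+1}$ the set that survives level $t$ of Stage 2. Thus $T_{h+1}=S$. Up to the order of the columns,

$$M_{T_t}=M_{T_{t+1}}D_t+F_t,$$

where $D_t$ is block diagonal with the matrices $X$ of that step as its blocks, and $F_t$ collects the residuals. Write $\tau=\tau_k(M)$. Lemma 4.2 and (2) give $\|D_0\|_2\le\beta$ and $\|F_0\|_F\le\beta\nu\tau$. For $1\le t\le h$, Lemma 4.1 and (2) give $\|D_t\|_2\le\gamma$ and $\|F_t\|_F\le\gamma\tau$.

The numbers $\eta_t=\|(I-Q_1Q_1^\intercal)M_{T_t}\|_F$ therefore satisfy

$$\eta_{h+1}=0,\qquad\eta_t\le\gamma(\eta_{t+1}+\tau)\quad(1\le t\le h),\qquad\eta_0\le\beta(\eta_1+\nu\tau),$$

and (5) follows. □

The unmodified algorithm retains a guarantee relative to the best *rank-one* approximation. This settles the modes with $k_i=1$. In Section 3.1 the error equals $\sigma_2(M)$, so $\tau_1$ cannot be replaced by $\tau_2$ in the next statement.

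**Proposition 4.4.** *For every $k$, unmodified QRTP satisfies*

$$\|(I-Q_1Q_1^\intercal)M\|_F^2\le\big[1+P_r(kf)^{2\log_2P+2}(n-1)\big]\,\tau_1(M)^2.$$

*Proof.* Consider a match on $B\ne0$ and an unselected column $B_j$, and let $x$ be its column in $R_{11}^{-1}R_{12}$. Summing (3) over $i$ gives

$$\|B_j\|_2^2=\|R_{11}x\|_2^2+\|E_j\|_2^2\le\|R_{11}\|_2^2\big(\|x\|_2^2+\|R_{11}^{-1}\|_F^2\|E_j\|_2^2\big)\le k^2f^2\max_{s\in S}\|B_s\|_2^2.$$

So each match reduces the largest column norm by a factor of at most $kf$. There are $\log_2P+1$ matches on the path from a block to the final selection, and a column only gains rows along this path. Moreover, every column of $M$ has at least a fraction $P_r^{-1/2}$ of its norm in some block.

Hence some selected column $M_s$ satisfies $\|M_j\|_2\le f'\|M_s\|_2$ for all $j$, where $f'=\sqrt{P_r}\,(kf)^{\log_2P+1}$. This is condition (3) for rank one and parameter $f'$. Lemma 4.1 with $t=n-1$ now bounds the error of projecting onto $M_s$ alone. □

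**Theorem 4.5.** *Let $f>1$, let the dimensions of the processor tensor be powers of two, and suppose that the blocks in mode $i$ have at least $k_i$ columns. Then modified HO-QRTP satisfies (1), with $c_i=1$ if $P_r^{(i)}\ge4$ or $k_i=1$, and $c_i=k_i$ otherwise.*

*Proof.* The maps $\mathcal P_i:\mathcal B\mapsto\mathcal B\times_iU_iU_i^\intercal$ are commuting orthogonal projectors. Thus $I-\mathcal P_1\cdots\mathcal P_d\preceq\sum_i(I-\mathcal P_i)$, as one checks on their joint eigenvectors. The columns of $A_{i^2}$ are the mode-$i$ fibers, so

$$\|\mathcal A-\widetilde{\mathcal A}\|_F^2\le\sum_{i=1}^d\|(I-U_iU_i^\intercal)A_{i^2}\|_F^2.$$

Fix a mode and drop the index $i$ from $k,c,\widetilde f$. The range of $U_i$ contains the columns of $Q_1Q_1^\intercal M$ in the tall case, and those of its transpose in the wide case. In both cases the $i$-th summand is thus at most $\|(I-Q_1Q_1^\intercal)M\|_F^2$. Also $\tau_k(M)=\tau_k(A_i)$, and $M$ has $n\le n_i$ columns.

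It remains to compare constants. If $k=n$ the error is zero, and if $k=1$ Proposition 4.4 suffices, since $P_rf^{2\log_2P+2}\le\widetilde f^{\,2}$. Let $2\le k<n$, and let $K$ be the square of the constant in (5). We show that $K\le1+c\widetilde f^{\,2}(n-k)$. For $P=1$ this is an equality.

For $P\ge2$, put $g=kf>2$, so that $\widetilde f^{\,2}=8^\ell2^hg^{2\ell+2h}f^2$. We have

$$(1+\gamma)^2\le\tfrac83g^2,\qquad2^h\beta^2=f^2kn-2^h(g^2-1)\le1+f^2k(n-k)\le\tfrac32f^2k(n-k).$$

Since $\nu\ge1$, it follows that

$$K\le\beta^2\nu^2(1+\gamma)^{2h}\le\tfrac32\,\nu^2\big(\tfrac43g^2\big)^hf^2k(n-k).$$

If $\ell=0$, then $\nu=1$, $h\ge1$ and $\tfrac32(\tfrac43)^h\le2^h$, so $K\le k\widetilde f^{\,2}(n-k)$. If $\ell\ge1$, then $\tfrac32\nu^2\le\tfrac92\ell g^2\le8^\ell g^2$, so

$$K\le kg^{2-2\ell}\,\widetilde f^{\,2}(n-k).$$

The factor $kg^{2-2\ell}$ equals $k$ for $\ell=1$ and is less than one for $\ell\ge2$. □

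**Corollary 4.6.** *Under the assumptions of Theorem 4.5, modified HO-QRTP satisfies*

$$\|\mathcal A-\widetilde{\mathcal A}\|_F^2\le d\Big(1+\max_i\big[c_i\widetilde f_i^{\,2}(n_i-k_i)\big]\Big)\|\mathcal A-\mathcal A_{\rm best}\|_F^2.$$

*Proof.* Insert (4) into (1). □

For an equidimensional tensor of order $d\ge3$ on a $p\times\dots\times p$ processor tensor with $p\ge2$, every unfolding is wide and $P_r^{(i)}=p^{d-1}\ge4$. All the $c_i$ are then equal to one. The proof also gives more than (1): the squared constant in (5) grows only linearly in $\log_2P_r$.

### 4.2 Cost of the Modified Stage

The matches at the leaves and all of Stage 2 are unchanged. Every other match in Algorithm 1 is local to one processor and acts on a matrix of size at most $2k\times b$.

Along the critical path, a block column needs $\ell$ messages of at most $kb$ words, followed by a broadcast of $k$ indices. These $2\ell$ messages do not exceed the $\ell(1+\ell)$ that Stage 1 contributes to the count $(h+\ell)(1+\ell)$ quoted in [1]. The price of the repair is that the length of the messages depends on $b$. In the wide case, HO-QRTP already sums $k\times b$ matrices along each block column to form $Q_1^\intercal M$. We have not implemented or timed the modification.

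## 5 Conclusion

The error bound of [1] fails because selecting columns separately in each block of rows can lose a column that the whole matrix needs. Passing truncated factors instead of indices removes this defect. The bound for the modified algorithm then follows from one local estimate, one orthogonal sum and one scalar recurrence. The original constant is recovered in modes with $P_r^{(i)}\ge4$ or $k_i=1$. In the remaining modes our bound carries an extra factor $k_i$. We showed that it cannot be omitted when $P=1$, and we have not determined whether it is needed for the other grids with one or two rows.
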